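# The Query Complexity of Stratified Mean–Semideviation Learning with Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the loss and its subgradient are needed in distributionally robust non-convex learning with mean–semideviation risk. The data fall into a fixed number $m$ of strata, such as classes, and each stratum has its own semideviation term with robustness level $\varkappa$. The losses are Lipschitz and weakly convex, with bounded variance and a bounded initial optimality gap. For $m\ge2$, we prove that the dimension-free complexity of reducing the gradient norm of the Moreau envelope to $\varepsilon$ is
$$\varepsilon^{-4}\Big(1+\varkappa(\varkappa/\varepsilon)^{\frac{m-2}{m+2}}\Big),$$
up to logarithmic factors. With one or two strata, robustness costs at most a logarithmic factor over risk-neutral learning. With three or more strata and fixed $\varkappa>0$, it costs a polynomial factor, and the optimal exponent is $5-4/(m+2)$. The lower bound applies to all randomized methods, including those that reuse data. For fixed $\varkappa$ and $m\ge 2$, it holds even for smooth losses.

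## 1. Introduction

In statistical learning, one selects a predictor $x$ from a set $X\subset\mathbb R^n$ so that the expected loss $\mathbb E_{D\sim\mathbb P}[\ell(x,D)]$ is small. When the law of the data may change after training, it is natural to solve instead
$$\min_{x\in X}\ \max_{\mathbb Q\in\mathcal M(\mathbb P)}\mathbb E_{D\sim\mathbb Q}[\ell(x,D)],\tag{1}$$
where $\mathcal M(\mathbb P)$ collects the admissible changes. We ask how much more computation (1) requires.

Gürbüzbalaban, Ruszczyński and Zhu (2020) derive $\mathcal M(\mathbb P)$ from the mean–semideviation risk (Ogryczak and Ruszczyński, 1999),
$$\rho[Z]=\mathbb E[Z]+\varkappa\,\mathbb E\big[(Z-\mathbb E[Z])_+\big],\qquad \varkappa\in(0,1].$$
Their subgradient method tracks one unknown mean, and an iteration costs at most twice as much as an iteration of stochastic gradient descent. They conclude that robustness adds little computational cost. Their analysis is asymptotic, however, and does not count iterations. We determine how far this conclusion holds for the total cost, both in their model and when several means must be tracked.

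**Modeling shifts within strata.** Let $\mathbb P=\frac1m\sum_{j=1}^m\mathbb P_j$, where $\mathbb P_j$ is the law of the data $D_j$ in stratum $j$. We keep the proportions fixed and allow each $\mathbb P_j$ to be replaced by a law with density $1+\xi_j-\mathbb E_{\mathbb P_j}[\xi_j]$, where $0\le\xi_j\le\varkappa$. By the dual representation of $\rho$ (Ruszczyński and Shapiro, 2006), problem (1) becomes
$$\min_{x\in X}F(x),\qquad F(x)=\frac1m\sum_{j=1}^m\rho[\ell(x,D_j)]=f(x,h(x)),\tag{2}$$
with
$$h_j(x)=\mathbb E[\ell(x,D_j)],\qquad f(x,u)=\frac1m\sum_{j=1}^m\mathbb E\big[u_j+\varkappa(\ell(x,D_j)-u_j)_+\big].$$
The original model is the case $m=1$.

We quote all rates for an unsquared stationarity tolerance $\varepsilon$. Risk-neutral problems with weakly convex losses can be solved with $O(\varepsilon^{-4})$ queries (Davis and Drusvyatskiy, 2019). This is optimal even for exact oracles (Li and Pan, 2026). For smooth sample losses, variance reduction gives $O(\varepsilon^{-3})$ (Fang et al., 2018), and Arjevani et al. (2023) prove corresponding lower bounds.

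Smooth compositions admit $O(\varepsilon^{-4})$ by a single time-scale method (Ghadimi et al., 2020). The known bounds are larger when the outer function is non-smooth. Zhu et al. (2023) obtain $O(\varepsilon^{-6})$ for (2) with $m=1$, and Hu et al. (2023) obtain this order for sums of weakly convex compositions. Zhang and Xiao (2020) use $O(\varepsilon^{-5})$ evaluations for a known convex function of a smooth expected mapping. Song and Xu (2026) prove a lower bound of order $\varepsilon^{-6}$ for zero-respecting methods on general nonconvex–concave minimax problems. Our upper bound shows that it does not carry over to (2).

**Contributions.** Suppose that the losses are $G$-Lipschitz and $L$-weakly convex, that their variances are at most $\sigma^2$, and that the initial gap is at most $\Delta$. For $m\ge2$, put
$$\gamma=\frac{m-2}{m+2},\qquad R=\frac{\sigma L}{G\varepsilon}.$$
Our main result, Theorem 8, is a lower bound of order
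$$\frac{G^2L\Delta}{\varepsilon^4}\,\varkappa(\varkappa R)^\gamma.$$
It holds for $\sigma L\ge G^2$, $\varkappa\ge R^{-1/2}$ and small $\varepsilon$, in dimension polynomial in $1/\varepsilon$. Theorem 4 provides a method that attains this bound up to logarithmic factors and additive terms of order $\varepsilon^{-4}$. With all other parameters fixed, the optimal exponents of $1/\varepsilon$ are as follows (Corollary 9).

| Number of strata | 1 | 2 | 3 | 4 | 10 | any fixed $m\ge2$ |
|---|---|---|---|---|---|---|
| Exponent | $4$ | $4$ | $21/5$ | $13/3$ | $14/3$ | $5-\frac4{m+2}$ |

The lower bound for $m=1$ is that of Li and Pan. For $m\ge3$, the risk-neutral rate is attainable exactly when $\varkappa\lesssim\varepsilon^{(m-2)/(2m)}$, up to logarithmic factors.

Our constants depend on $m$, and we count evaluations rather than distinct data points. The upper bound requires weak convexity, which is more restrictive than the generalized differentiability allowed by Gürbüzbalaban et al. (2020).

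## 2. The offset search method

We work under the following assumptions.

- **(A1)** The set $X\subset\mathbb R^n$ is closed and convex, and a given point $x^0\in X$ satisfies $F(x^0)-\inf_XF\le\Delta$.
- **(A2)** On an open convex neighborhood of $X$, every $\ell(\cdot,D)$ is $G$-Lipschitz and $L$-weakly convex, that is, $\ell(\cdot,D)+\frac L2\|\cdot\|^2$ is convex.
- **(A3)** $\operatorname{Var}[\ell(x,D_j)]\le\sigma^2$ for all $x\in X$ and all $j$.

Let $D_j^1,D_j^2,\dots$ be independent samples from $\mathbb P_j$, independent also across strata. A *query* $(x,j,k)$ with $x\in X$ returns $\ell(x,D_j^k)$ and a measurably selected subgradient. A method knows $X$, $x^0$ and the parameters, and it sees the loss and the data only through queries. It may query a sample repeatedly, although the method of this section never does.

Since $\rho$ is convex, monotone and translation equivariant, $F$ is $L$-weakly convex. We call $x\in X$ *$\varepsilon$-stationary* if
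$$2L\|x-\hat x\|\le\varepsilon,\qquad \hat x=\operatorname*{argmin}_{y\in X}\big\{F(y)+L\|y-x\|^2\big\}.\tag{3}$$
The left side is the gradient norm of the Moreau envelope.

Unless stated otherwise, $C$ denotes constants depending only on $m$. We assume $m\ge2$, because a single stratum can be listed twice. In Sections 2 and 3 we also assume $\varepsilon\le G$, and we set
$$\delta=\frac{\varepsilon}{40L},\qquad \nu=L\delta^2=\frac{\delta\varepsilon}{40}.$$

The method works with pairs $(x,u)$, where $u\in\mathbb R^m$ is a guess of $h(x)$. The unknown vector $e=u-h(x)$ is the *offset* of the pair. Define
$$F_e(y)=f(y,h(y)+e)-\frac1m\sum_je_j.$$
Then
$$F_0=F,\qquad |F_e(y)-F_{e'}(y)|\le\varkappa\|e-e'\|_\infty.\tag{4}$$
We can descend on $F_e$ without knowing $e$, because this requires only increments of $h$. The method therefore tries many offsets, and pays for accurate values of $h$ only at the end.

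**Basic routines.** Fix $\alpha\in(0,1/2]$. Each of the following routines uses fresh samples and meets its guarantee with probability at least $1-\alpha$.

*(R1) Values.* The median-of-means estimator gives $h(x)$ to accuracy $\eta$ in $\|\cdot\|_\infty$ with $C(1+\sigma^2/\eta^2)\log(2/\alpha)$ queries.

*(R2) Increments.* The restriction of a Lipschitz weakly convex function to a segment $[x,y]$ is absolutely continuous. Wherever it is differentiable, its derivative is $\langle g,y-x\rangle$ for every subgradient $g$. Evaluating this product at a uniform point of the segment thus gives an unbiased estimate of the increment, as in Zhang et al. (2020). By Hoeffding's inequality, we obtain $h(y)-h(x)$ to accuracy $\eta$ with $C(1+G^2\|y-x\|^2/\eta^2)\log(2/\alpha)$ queries. The same procedure estimates $f(y,u')-f(x,u)$, with $G\|y-x\|+\|u'-u\|_\infty$ in place of $G\|y-x\|$.

*(R3) Saddle points.* Consider a convex–concave function on compact convex sets of Euclidean diameter at most $C$, with unbiased sub- and supergradient estimates of norm at most $V$. Then $N$ averaged projected descent–ascent steps give a duality gap of at most $CV\log(2/\alpha)/\sqrt N$ (Nemirovski et al., 2009, Prop. 3.2).

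We now define procedures $\mathrm{Search}_k(x,u)$. Each returns a point $y\in X$, an integer $q\ge0$, and the status *moved* or *stalled*.

**Level zero.** Let $B=\{y\in X:\|y-x\|\le\delta\}$. As is done for convex risk models (Jia et al., 2024), we introduce a variable for the mean and dualize. For $y\in B$, $\|t-u\|_\infty\le G\delta$ and $\lambda\in[0,1]^m$, let
$$\Lambda(y,t,\lambda)=f(y,t)+\frac1m\sum_j\lambda_j\big(u_j+h_j(y)-h_j(x)-t_j\big)+L\|y-x\|^2.$$
By (A2), this function is convex in $(y,t)$, and it is affine in $\lambda$.

The procedure $\mathrm{Search}_0(x,u)$ first uses (R3) to find $(y,t,\lambda)$ with duality gap at most $\nu$. It then uses (R2) twice, with accuracy $\nu/2$: once to obtain an estimate $d$ of $h(y)-h(x)$, and once to estimate $f(x,u)-f(y,u+d)$. If the latter estimate is at least $3\nu$, it returns $(y,1)$ and *moved*. Otherwise it returns $(x,0)$ and *stalled*.

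**Higher levels.** Let $J$ be the least positive integer with $2^{J(m+2)/2}\ge\varkappa R$. Define
$$r_k=\frac{\nu}{2J\varkappa}\Big(2-\frac1J\Big)^k\quad(0\le k\le J),$$
$$p_0=1,\qquad p_k=\frac{2^{k(m+2)/2}}{\varkappa},\qquad \eta_k=\frac{r_{k-1}}{4J}\quad(1\le k\le J).$$
Note that
$$\frac{r_k}2+2\eta_k=r_{k-1},\qquad \frac{\nu2^k}{4J\varkappa}\le r_k\le\frac{\nu2^k}{2J\varkappa}.\tag{5}$$

For $1\le k\le J$, the procedure $\mathrm{Search}_k(x,u)$ starts with $y=x$ and $q=0$. For each $\omega\in\{-1,1\}^m$ in turn, it performs the following steps.

1. Use (R2) to obtain an estimate $d$ of $h(y)-h(x)$ with accuracy $\eta_k$.
2. Call $\mathrm{Search}_{k-1}(y,\,u+d+r_k\omega/2)$, and denote its output by $(y',q')$.
3. If $q'\ge2^{k-1}$, *accept* this output by setting $y\leftarrow y'$ and $q\leftarrow q+q'$.
4. If $q\ge p_k$, return $(y,q)$ and *moved*.
5. If the subcall moved, go back to step 1. If it stalled, store it as the *child* $\omega$ of the current call and pass to the next $\omega$.

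When all sign vectors are exhausted, the procedure returns $(y,q)$ and *stalled*.

**The main loop.** Starting from $x=x^0$, estimate $h(x)$ by a vector $u$ with accuracy $r_J$, using (R1), and call $\mathrm{Search}_J(x,u)$. If the call moves, replace $x$ by its output and repeat.

Once a call stalls, descend through its stored children. At a stored call of level $k\ge1$, use (R1) to obtain an estimate $\tilde e$ of the offset of its input, with accuracy $\eta_k$. Go to the child with $\omega_j=-1$ where $\tilde e_j\ge0$ and $\omega_j=1$ elsewhere. Output the input point of the level-zero call reached in this way.

## 3. Convergence analysis

We need three lemmas. In each, we assume that all basic routines meet their guarantees. Costs are measured in units of
$$U=CJ^4\frac{G^2}{\varepsilon^2}\log^2(2/\alpha),$$
with a sufficiently large constant $C$.

**Lemma 1.** *Let $(x,u)$ have offset $e$. The call $\mathrm{Search}_0(x,u)$ uses at most $U$ queries. If it moves, then $F_e(y)\le F_e(x)-2\nu$. If it stalls and $\varkappa\|e\|_\infty\le\nu$, then $x$ is $\varepsilon$-stationary.*

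**Proof.** One query per stratum gives an unbiased subgradient of $\Lambda$ in $(y,t)$. One more, at a uniform point of $[x,y]$, gives an unbiased gradient in $\lambda$. In the variables $(y/\delta,\,t/(G\delta),\,\lambda)$, the domains have diameter at most $C$ and these estimates have norm at most $CG\delta$. As $G\delta/\nu=40G/\varepsilon$, the cost bound follows from (R2) and (R3).

Each function $t_j\mapsto t_j+\varkappa\mathbb E(\ell(y,D_j)-t_j)_+$ is nondecreasing and 1-Lipschitz. Hence
$$\max_\lambda\Lambda(y,t,\lambda)\ge f(y,h(y)+e)+L\|y-x\|^2,$$
with equality at the feasible point $t=h(y)+e$. Since $L\delta^2=\nu$, the point found by (R3) satisfies $F_e(y)\le\min_BF_e+2\nu$.

The final estimate differs from $F_e(x)-F_e(y)$ by at most $\nu$. This proves the claim for a call that moves. For a call that stalls, it gives $\min_BF_e\ge F_e(x)-6\nu$. If $\varkappa\|e\|_\infty\le\nu$, then (4) yields $\min_BF\ge F(x)-8\nu$.

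Suppose that $s=\|x-\hat x\|>\varepsilon/(2L)$. The function $\Phi=F+L\|\cdot-x\|^2$ is $L$-strongly convex, so $\Phi(x)-\Phi(\hat x)\ge Ls^2/2$. At the point $\bar y=x+(\delta/s)(\hat x-x)\in B$, convexity gives
$$F(\bar y)\le\Phi(\bar y)\le F(x)-\delta Ls/2<F(x)-10\nu.$$
This is a contradiction. ∎

**Lemma 2.** *For any offset $e$, the output $(y,q)$ of $\mathrm{Search}_k(x,u)$ satisfies*
$$\|y-x\|\le\delta q,\qquad F_e(y)\le F_e(x)-(2-k/J)\nu q.$$

**Proof.** We use induction on $k$, starting from Lemma 1. The distance bound is the triangle inequality. The offset $e'$ of a subcall satisfies
$$\|e'-e-r_k\omega/2\|_\infty\le\eta_k.\tag{6}$$
By (5), $2\varkappa\|e'-e\|_\infty\le2\varkappa r_{k-1}\le\nu2^{k-1}/J$. An accepted output has $q'\ge2^{k-1}$, so (4) gives
$$F_e(y')-F_e(y)\le F_{e'}(y')-F_{e'}(y)+\nu q'/J\le-(2-k/J)\nu q'.$$
Summing over the accepted outputs completes the induction. ∎

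**Lemma 3.** *A call of level $J$ with output $(y,q)$ uses at most*
$$CJ^2U\Big[2^{mJ}+\big(1+\varkappa2^{J(m-2)/2}\big)q\Big]$$
*queries.*

**Proof.** We bound the cost at level $k$ by $U(A_k+B_kq)$, starting with $A_0=1$ and $B_0=0$.

Consider a call of level $k+1$. Its step 1 is always executed with $\|y-x\|\le\delta p_{k+1}$. By (5) and (R2), that step costs at most $2^{mk}U$. At most $2^m$ subcalls stall. Every other subcall has $q'\ge p_k\ge2^k$ and is accepted, so there are at most $q/p_k$ of those. Each rejected output has $q'<2^k$. Thus the sum of $q'$ over all subcalls is at most $q+2^{m+k}$, and we may take
$$A_{k+1}=2^m\big(A_k+2^{mk}+2^kB_k\big),\qquad B_{k+1}=B_k+\frac{A_k+2^{mk}}{p_k}.$$

The numbers $\bar A_k=1+2^{-mk}A_k$ satisfy $\bar A_{k+1}=1+\bar A_k+2^{k(1-m)}B_k$. In particular they increase, and
$$B_k=\sum_{i<k}\bar A_i\frac{2^{mi}}{p_i}\le k\bar A_k\big(1+\varkappa2^{k(m-2)/2}\big).$$
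It follows that $\bar A_{k+1}\le1+\bar A_k(1+2k2^{-km/2})$. Since $\sum_kk2^{-km/2}<\infty$, we get $\bar A_k\le C(k+1)$. This bounds $A_J$ and $B_J$ as required. ∎

**Theorem 4.** *Assume (A1)–(A3), $m\ge2$, $0<\varepsilon\le G$ and $0<\pi\le1/2$. Let*
$$\Gamma=1+\varkappa^2R^2+\frac{L\Delta}{\varepsilon^2}\big(1+\varkappa(\varkappa R)^\gamma\big).$$
*For a suitable $\alpha$, with probability at least $1-\pi$ the offset search method returns an $\varepsilon$-stationary point after at most*
$$C\,\frac{G^2}{\varepsilon^2}\,\Gamma\log^8(\Gamma/\pi)$$
*queries.*

**Proof.** In the first two steps we consider a run in which every routine meets its guarantee.

*Step 1: The Cost.* Each call of level $J$ has $\|e\|_\infty\le r_J$. By Lemma 2, (4) and (5), its output satisfies
$$F(y)\le F(x)-\nu(q-2^J).$$
A call that moves has $q\ge p_J\ge2^{J+1}$. By (A1), the main loop terminates, and the sum of $q$ over its calls is at most $2\Delta/\nu+2^{J+1}$.

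The estimate preceding each call costs at most $U(1+\varkappa^2R^24^{-J})\le2U2^{mJ}$. For a call that moves, $2^{mJ}\le\varkappa2^{J(m-2)/2}q$. Lemma 3 therefore bounds the cost of the main loop by
$$CJ^2U\Big[2^{mJ}+\big(1+\varkappa2^{J(m-2)/2}\big)\big(\Delta/\nu+2^J\big)\Big].$$
This is at most $CJ^2U\Gamma$, because $2^{J(m+2)/2}\le C\max(1,\varkappa R)$. The final descent uses $J$ estimates, each costing at most $U(1+\varkappa^2R^2)$. The total cost is thus at most $CJ^2U\Gamma$.

*Step 2: The Output.* Suppose that a stored call of level $k\ge1$ has $\|e\|_\infty\le r_k$, and let $\omega$ be the selected child. If $\omega_je_j\le0$, then $|e_j+r_k\omega_j/2|\le r_k/2$. Otherwise the sign of $e_j$ was misjudged, so $|e_j|\le\eta_k$. By (5) and (6), the child has
$$\|e'\|_\infty\le r_k/2+2\eta_k=r_{k-1}.$$
We therefore arrive at a stalled call of level zero with $\varkappa\|e\|_\infty\le\nu$. Lemma 1 shows that its input point is $\varepsilon$-stationary.

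*Step 3: The Probability of Success.* In Step 1 we charged at least $U/3$ per routine. Hence a run without failures executes at most $N=\lceil CJ^2\Gamma\rceil$ routines. Any partial run without failures can be completed with outcomes that meet the guarantees, so it obeys the same bound. The probability of a failure is thus at most $N\alpha$. Take $\alpha=\pi/N$ and note that $J\le C\log(\Gamma/\pi)$. ∎

## 4. Lower bound

We first describe the idea for fixed $\varkappa$. To reach a stationary point, a method must pass through about $1/\varepsilon$ corridors in order. The gate of each corridor lies in one of $K^m$ cells. The $m$ means specify this cell, at resolution $\varepsilon^2$. The corridors are long enough that every gate has its own independent noise.

Sampling reveals almost nothing about the correct cell until about $(K\varepsilon^2)^{-2}$ queries have been made. Inspecting a cell requires learning a key of about $\varepsilon^{-2}$ bits, one bit per query. The costs of sampling and of inspecting all cells balance at $K=\varepsilon^{-2/(m+2)}$.

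Chains along randomly rotated coordinates, which we use to enforce the order, come from Carmon et al. (2020) and Arjevani et al. (2023).

### 4.1 The hard instances

Let $T,M$ be positive integers and let $b$ be the corridor length. We require
$$T\le M,\qquad \varkappa^{-1}\le\sqrt M\le b,\qquad \min(M,\varkappa b)\ge C_*,\tag{7}$$
where $C_*\ge4$ is a sufficiently large constant depending on $m$. Put
$$K=\lfloor(\varkappa b)^{2/(m+2)}\rfloor,\qquad S=\varkappa b\sqrt M,\qquad \mathcal C=\{1,\dots,K\}^m.$$
The variable is $x=(z,v,y)\in\mathbb R^{n_0}\times\mathbb R^m\times\mathbb R^M$. We take $x^0=0$ and
$$X=\{\|z\|\le bM\}\times[0,K+1]^m\times[-M^{-1/2},M^{-1/2}]^M.$$

An instance is specified by orthonormal vectors $a_1,\dots,a_T\in\mathbb R^{n_0}$, cells $\theta^1,\dots,\theta^T\in\mathcal C$, and keys $s^{g,c}\in\{-1,1\}^M$ for $g\le T$ and $c\in\mathcal C$. We write $t_g=\langle a_g,z\rangle$.

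Fix three infinitely differentiable functions:

- $\psi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$;
- $\beta:\mathbb R^m\to[0,1]$, equal to $1$ for $\|v\|_\infty\le1/4$ and supported in $\{\|v\|_\infty<1/2\}$;
- $\zeta:\mathbb R\to\mathbb R$, compactly supported, with $\zeta'=-1/2$ on $[-2,2]$ and $\zeta'\le1/2$ everywhere.

Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=-\psi(|t|/2)(1-\psi(t-b))$. Then $-1\le\phi'\le0$, $|\phi''|\le C$ and $\phi\ge-b-1$. Moreover, $\phi=0$ on $[-1,1]$, and $\phi'(t)=-1$ when $|t|\ge2$ and $t\le b$.

The active gate is selected by the weights
$$w_g(z)=\big(1-\psi(t_g/b)\big)\prod_{l<g}\psi(t_l/b).$$
They are nonnegative, and their sum is at most one.

**Lemma 5.** *If $|c_g|\le1$ for all $g$, then $W=\sum_gc_gw_g$ satisfies $\|\nabla W\|\le C/b$ and $\|\nabla^2W\|\le C/b^2$. Consequently, if smooth functions $Q_g(x)$ have values, gradients and Hessians bounded by $1$, then those of $\sum_gw_gQ_g$ are bounded by $C$.*

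**Proof.** Let $P_l=\psi(t_l/b)$. Then $W=\mathbb E[c_\tau]$, where $\tau$ is the first failure in $T$ independent trials with success probabilities $P_l$, and $c_\tau=0$ if no trial fails. Thus $W$ is affine in each $P_l$, and for $i<k$,
$$\Big|\frac{\partial W}{\partial P_i}\Big|\le2\prod_{l<i}P_l,\qquad \Big|\frac{\partial^2W}{\partial P_i\partial P_k}\Big|\le2\prod_{l<k,\ l\ne i}P_l.$$
The function $1-\psi$ is nonnegative and has a bounded second derivative, so $(\psi')^2\le C(1-\psi)$. Hence
$$\sum_i\Big(\frac{\partial W}{\partial t_i}\Big)^2\le\frac C{b^2}\sum_i(1-P_i)\prod_{l<i}P_l,$$
$$\sum_{i<k}\Big(\frac{\partial^2W}{\partial t_i\partial t_k}\Big)^2\le\frac C{b^4}\sum_{i<k}(1-P_i)(1-P_k)\prod_{l<k,\ l\ne i}P_l.$$
The sums on the right are the probabilities of at least one and at least two failures, so they are at most one. The diagonal entries of the Hessian are bounded by $C/b^2$. This proves the first assertion.

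For the second, use the product rule. In each resulting sum that contains derivatives of the weights, apply the first assertion with $c_g$ equal to the value, or a directional derivative, of $Q_g$ at the given point. ∎

Define the key mismatches and the gate functions by
$$\mu_i(x)=\sqrt M\,y_i-\sum_gw_g(z)\sum_{c\in\mathcal C}\beta(v-c)s_i^{g,c},\qquad \bar\mu=\frac1M\sum_{i=1}^M|\mu_i|,$$
$$O_g(v,y)=\beta(v-\theta^g)\,\psi\big(\langle s^{g,\theta^g},y\rangle/\sqrt M\big).$$
The functions $\beta(\cdot-c)$ have disjoint supports, so $|\mu_i|\le2$ on $X$. The corridors and their gates are described by
$$\Psi(x)=\sum_g\phi(t_g)+\sum_gw_g(z)\zeta(t_g)O_g(v,y).$$

A sample from stratum $j$ consists of $j$ and the following independent variables: a uniform type in $\{1,2,3\}$, a uniform sign $\omega$, a uniform index $i\in\{1,\dots,M\}$, and $Z_1,\dots,Z_T\in\{-S,S\}$ with $\mathbb E[Z_g]=\theta_j^g$. Write
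$$Z(z)=\sum_gw_g(z)Z_g,\qquad \theta(z)=\sum_gw_g(z)\theta^g.$$

We treat a smooth version ($\iota=0$) and a non-smooth version ($\iota=1$) together. With constants $C_1\ge1$ and $C_2\ge2C_1$ to be chosen, and $H=13C_2S$, let
$$\ell(x,D)=\Psi(x)+\frac6\varkappa(C_2v_j+Y),\tag{8}$$
where
$$Y=\begin{cases}0&\text{for type 1},\\ (1-\iota)\,\omega C_1\mu_i(x)&\text{for type 2},\\ 3C_2\big(Z(z)-v_j\big)+\frac12\iota\varkappa C_1|\mu_i(x)|+\omega H&\text{for type 3}.\end{cases}$$
The oracle differentiates $|\mu_i|$ as $\operatorname{sign}(\mu_i)\nabla\mu_i$, with $\operatorname{sign}(0)=0$.

In stratum $j$ we have $\mathbb E[Y]=-E_j$, where
$$E_j(x)=C_2\big(v_j-\theta_j(z)\big)-\iota\varkappa C_1\bar\mu(x)/6.$$
The upper semideviation is half of the mean absolute deviation, and $\frac12(|A+B|+|A-B|)=\max(|A|,|B|)$. For type 3, the term $H$ dominates the rest of $Y+E_j$. Therefore, for all $z$ and for $(v,y)$ in their boxes,
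$$F=\Psi+H+\iota C_1\bar\mu+\frac1m\sum_{j=1}^m\Big[\frac{6C_2}{\varkappa}\theta_j(z)+|E_j|+\frac1M\sum_{i=1}^M\max\big\{|E_j|,(1-\iota)C_1|\mu_i|\big\}\Big].\tag{9}$$

**Lemma 6.** *The constants $C_1,C_2,C_*$ can be chosen, depending only on $m$, so that the following holds. At every $x\in X$ with $\min_gt_g<b$, there is a feasible direction $\xi$ with $\|\xi\|\le2$ and $F'(x;\xi)\le-1/4$.*

**Proof.** In this proof, $C$ does not depend on $C_1$ or $C_2$. We fix $C_1$ in Case 2, then $C_2$ in Case 1, and finally $C_*$ in Case 3. Note that $E_j/C_2$ equals $v_j-\theta_j(z)$ minus a number in $[0,1/6]$.

*Case 1: some $E_j\ne0$.* Move $v_j$ at unit speed in the direction $-\operatorname{sign}(E_j)$. This is feasible because $\theta_j(z)\in[0,K]$. The term $|E_j|$ has derivative at most $-C_2+CC_1$. The functions $\Psi$ and $\mu_i$ change at rate at most $C$, and the other $E_l$ at rate at most $CC_1$. By (9),
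$$F'(x;\xi)\le-C_2/m+C(1+C_1),$$
which is at most $-1/4$ for large $C_2$.

*Case 2: all $E_j=0$ and $\bar\mu\ge1/4$.* Move $y$ in the direction $-\mu/\sqrt M$. This direction has norm at most $2$, and a unit step ends inside the box. A step of size $\tau\le1$ multiplies every $\mu_i$ by $1-\tau$ and makes $|E_j|=\tau\iota\varkappa C_1\bar\mu/6$. For both values of $\iota$, we obtain
$$F'(x;\xi)\le C-\tfrac23C_1\bar\mu\le C-C_1/6.$$
This is at most $-1/4$ for large $C_1$.

*Case 3: all $E_j=0$ and $\bar\mu<1/4$.* Let $g$ be the first index with $t_g<b$, and move $z$ along $a_g$. By Lemma 5, the variation of the weights contributes at most
$$C\big(1+C_1+C_2K/\varkappa\big)/b$$
to the derivative of (9). Since $K\le\sqrt{\varkappa b}$, this is at most $1/8$ for large $C_*$. The remaining contribution is
$$\phi'(t_g)+w_g(z)\zeta'(t_g)O_g(v,y).\tag{10}$$

If $|t_g|>2$, then (10) is at most $-1+1/2$. If $|t_g|\le2$, then $w_g=1$ and $\theta(z)=\theta^g$. In that case $\|v-\theta^g\|_\infty\le1/6$, so $\beta(v-\theta^g)=1$. Writing $s=s^{g,\theta^g}$, we have
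$$\frac{\langle s,y\rangle}{\sqrt M}=\frac1M\sum_is_i(s_i+\mu_i)\ge1-\bar\mu>\frac34.$$
Thus $O_g=1$, and (10) is again at most $-1/2$. The derivative along $a_g$ is therefore at most $-3/8$.

To ensure feasibility, use $a_g-z/(bM^2)$ instead of $a_g$. On the boundary of the ball, its inner product with $z$ is $t_g-b<0$. The correction has norm at most $1/M$, and (9) is $(\sqrt T+C)$-Lipschitz in $z$. For large $C_*$, the correction changes the derivative by at most $1/8$. ∎

**Lemma 7.** *There is $C_0\ge1$ such that the instances satisfy (A1)–(A3) with*
$$(G,L,\sigma,\Delta)=C_0\big(\sqrt M,\ 1,\ b\sqrt M,\ Tb\big).$$
*For $\iota=1$, the constant $C_0$ depends only on $m$. For $\iota=0$, it depends on $m$ and $\varkappa$, and the losses have $C_0$-Lipschitz gradients.*

**Proof.** The sum $\sum_g\phi(t_g)$ has gradient norm at most $\sqrt T\le\sqrt M$ and Hessian norm at most $C$. By Lemma 5, the rest of $\Psi$ and the functions $\mu_i-\sqrt My_i$ are bounded by $C$, together with their first two derivatives. In particular, $|\mu_i|=\max(\mu_i,-\mu_i)$ is $C\sqrt M$-Lipschitz and $C$-weakly convex. In (8), the coefficient of $|\mu_i|$ is $3\iota C_1$, and that of $\mu_i$ is $\pm6(1-\iota)C_1/\varkappa$.

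The linear terms in $v_j$ have slope at most $C/\varkappa\le C\sqrt M$. By Lemma 5, the function $Z(z)/\varkappa$ has gradient norm at most $C\sqrt M$ and Hessian norm at most $C\sqrt M/b\le C$. This proves (A2) and the smoothness claim.

On $X$ we have $6|Y|/\varkappa\le CS/\varkappa=Cb\sqrt M$, which gives (A3). Finally, (9) yields $F-H\ge-T(b+1)-C$ on $X$, while $F(0)-H\le CK/\varkappa\le Cb$. This gives (A1). ∎

### 4.2 The number of queries

**Theorem 8.** *Let $m\ge2$ and $G,L,\sigma,\Delta>0$, with $\sigma L\ge G^2$. There are $c>0$, depending only on $m$, and $\varepsilon_0>0$, depending on $m,G,L,\sigma,\Delta$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and $R^{-1/2}\le\varkappa\le1$. For every randomized method making at most*
$$c\,\frac{G^2L\Delta}{\varepsilon^4}\,\varkappa(\varkappa R)^\gamma$$
*queries, there is an instance satisfying (A1)–(A3) on which the output is $\varepsilon$-stationary with probability at most $1/4$. Its feasible set is compact and its dimension is polynomial in $1/\varepsilon$.*

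*If $c$ and $\varepsilon_0$ may also depend on $\varkappa$, the losses can be taken to have $L$-Lipschitz gradients.*

**Proof.** We rescale the instances above and then compare a run of the method with a simulation that reveals one gate at a time.

*Step 1: Scaling.* Use $\iota=1$ for the first assertion and $\iota=0$ for the second. Put $\bar\varepsilon=10C_0\varepsilon$ and
$$M=\Big\lfloor\frac{G^2}{\bar\varepsilon^2}\Big\rfloor,\qquad b=\frac{\sigma L}{G\bar\varepsilon},\qquad T=\Big\lfloor\frac{L\Delta}{\bar\varepsilon^2b}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{MK^m}{200}\Big\rfloor.$$
As $\varepsilon\to0$, the number $M$ has order $\varepsilon^{-2}$, the numbers $b$ and $T$ have order $\varepsilon^{-1}$, and $1/\varkappa=O(\varepsilon^{-1/2})$. Also $\sqrt M\le b$, because $\sigma L\ge G^2$. For small $\varepsilon$, therefore, (7) holds and $N_0\exp(-M/32)\le1/100$. Moreover,
$$TN_0\ge c'\,\frac{G^2L\Delta}{\varepsilon^4}\,\varkappa(\varkappa R)^\gamma,$$
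where $c'>0$ depends only on $m$ and $C_0$.

Let $\lambda=\bar\varepsilon/L$. By Lemma 7, the loss $10\varepsilon\lambda\,\ell(x/\lambda,D)$ on $\lambda X$ satisfies (A1)–(A3) with the prescribed parameters. Its $\varepsilon$-stationary points correspond to the $(1/10)$-stationary points of the unscaled instance, with $C_0$ in place of $L$ in (3).

For such a point $x$, we have $\|x-\hat x\|\le1/20$. Optimality of $\hat x$ also gives $F'(\hat x;\xi)\ge-\|\xi\|/10$ for all feasible directions $\xi$. By Lemma 6, $t_T\ge b$ at $\hat x$, and hence $t_T>1$ at $x$.

We regard the output as one further query. It now suffices to show that, with probability at least $3/4$, the first $\lfloor TN_0/2\rfloor$ queries all have $t_T\le1$. We choose the frame $(a_g)$, the cells and the keys uniformly and independently. By conditioning on its random seed, we may assume that the method is deterministic. Averaging then yields a fixed hard instance for each randomized method.

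*Step 2: The Simulation.* The simulation runs in stages $g=1,\dots,T$. In stage $g$, it answers queries using (8) with two changes. The weights are computed with $t_g,\dots,t_T$ replaced by zero, and the terms $\phi(t_l)$ with $l\ge g$ are omitted. In particular, $w_l=0$ for $l>g$, so the answers involve nothing from later gates. If a query satisfies
$$|t_l|\le1\quad\text{for all }l\ge g,\tag{11}$$
then the simulated value and subgradient equal the true ones.

A query *visits* cell $c$ if $\|v-c\|_\infty<1/2$. It *opens* gate $g$ if it visits $\theta^g$ and $\langle s^{g,\theta^g},y\rangle>\sqrt M/2$. Stage $g$ ends when such a query has been answered.

At every other query of stage $g$, both $O_g$ and its gradient vanish. The answer then does not involve $a_g$. It depends on the remaining variables of gate $g$ only through the component $Z_g$ of the queried sample and through at most one key bit, $s_i^{g,c}$, of the visited cell.

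*Step 3: The Length of a Stage.* Extend the method arbitrarily so that it never stops querying. Condition on the frame, on the types, signs and indices of all samples, and on all cells, keys and noise components of the gates before $g$. These determine the history before stage $g$ and are independent of the cell, keys and noise of gate $g$. Suppose that stage $g$ is reached.

Consider an auxiliary run of $N_0$ queries from this history, answered as in stage $g$ but with $O_g$ replaced by zero. Its queries agree with those of the simulation up to and including the first opening. Let $P$ be the joint law of $\theta^g$, the keys of gate $g$, and the components $Z_g$ seen in this run. Let $Q$ be the corresponding law when these components have mean zero.

Each query reveals at most one new component. Its relative entropy with respect to the symmetric law is at most $(\theta_j^g/S)^2\le K^2/S^2$. The chain rule gives
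$$\mathrm{KL}(P\,\|\,Q)\le\frac{N_0K^2}{S^2}\le\frac{K^{m+2}}{200(\varkappa b)^2}\le\frac1{200}.$$
By Pinsker's inequality, the total variation distance between $P$ and $Q$ is at most $1/20$.

Under $Q$, the cell $\theta^g$ is uniform and independent of the queries. At most $4N_0/M\le K^m/50$ cells are visited more than $M/4$ times. The probability that $\theta^g$ is one of them is at most $1/50$.

Now consider a query visiting a cell $c$ that has had at most $M/4$ earlier visits. The revealed bits contribute at most $1/4$ to $\langle s^{g,c},y\rangle/\sqrt M$. The other bits are independent uniform signs, with coefficients of absolute value at most $1/M$. By Hoeffding's inequality, the sum exceeds $1/2$ with probability at most $\exp(-M/32)$.

Consequently, stage $g$ ends within $N_0$ queries with conditional probability at most
$$\frac1{20}+\frac1{50}+N_0\exp(-M/32)\le\frac1{10}.$$
If all $T$ stages end within $TN_0/2$ queries, then at least $T/2$ of them take at most $N_0$ queries each. By Markov's inequality, this has probability at most $1/5$.

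*Step 4: The Hidden Directions.* Fix $l$ and a query number. The event that this simulated query occurs in a stage $g\le l$ is determined by $a_1,\dots,a_{l-1}$ and by variables independent of the frame. On that event, the same variables determine the query point. Given them, $a_l$ is uniform on the unit sphere of a subspace of dimension at least $n_0-T$. By Chebyshev's inequality, $|t_l|>1$ with probability at most $(bM)^2/(n_0-T)$.

Take $n_0=T+\lceil20T^2N_0(bM)^2\rceil$. A union bound shows that, with probability at least $19/20$, condition (11) holds at every simulated query among the first $\lfloor TN_0/2\rfloor$.

Combining this with Step 3, with probability at least $3/4$ all these queries occur before stage $T$ ends and satisfy (11). On this event, the true run coincides with the simulation, and every one of these queries has $|t_T|\le1$. ∎

To state the resulting complexity, let $N(\varepsilon,\varkappa)$ be the least query budget with which some method finds an $\varepsilon$-stationary point with probability at least $1/2$ on every instance satisfying (A1)–(A3), in every dimension.

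**Corollary 9.** *Fix $m\ge2$ and $G,L,\sigma,\Delta>0$. There are positive constants $c_1,c_2,\varepsilon_1$, depending only on these parameters, such that for all $\varepsilon\le\varepsilon_1$ and $\varkappa\in(0,1]$,*
$$c_1\le\frac{N(\varepsilon,\varkappa)}{\varepsilon^{-4}\big(1+\varkappa(\varkappa/\varepsilon)^\gamma\big)}\le c_2\log^8(1/\varepsilon).$$
*The same holds for $m=1$ with $\gamma=0$. For $m\ge2$, it also holds for the subclass of losses with $L$-Lipschitz gradients, if the constants may depend on $\varkappa$.*

**Proof.** The upper bounds follow from Theorem 4. For the lower bounds, we may decrease $G$ so that $G^2\le\sigma L$.

Li and Pan (2026, Thm. 3.1) prove that, for fixed $G,L,\Delta$ and all sufficiently small $\varepsilon$, randomized first-order methods need at least $2^{-29}G^2L\Delta\varepsilon^{-4}$ queries to achieve (3) for $G$-Lipschitz, $L$-weakly convex functions on $\mathbb R^n$ with initial gap at most $\Delta$ and unrestricted $n$. These functions are instances of (2) whose loss does not depend on the data.

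Their bound settles $m=1$. It also settles $\varkappa<R^{-1/2}$, since then $\varkappa(\varkappa R)^\gamma\le1$ for $R\ge1$. In the remaining cases, take the larger of their bound and the bound of Theorem 8. For smooth losses and fixed $\varkappa$, the last assertion of Theorem 8 suffices. ∎

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 2019.

C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

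S. Ghadimi, A. Ruszczyński and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30, 2020.

M. Gürbüzbalaban, A. Ruszczyński and L. Zhu. A stochastic subgradient method for distributionally robust non-convex learning. arXiv:2006.04873, 2020.

Q. Hu, D. Zhu and T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.

Z. Jia, G. Lan and Z. Zhang. Nearly optimal $L_p$ risk minimization. arXiv:2407.15368, 2024.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

W. Ogryczak and A. Ruszczyński. From stochastic dominance to mean-risk models: Semideviations as risk measures. *European Journal of Operational Research*, 116, 1999.

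A. Ruszczyński and A. Shapiro. Optimization of convex risk functions. *Mathematics of Operations Research*, 31, 2006.

J. Song and Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.

J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.

L. Zhu, M. Gürbüzbalaban and A. Ruszczyński. Distributionally robust learning with weakly convex losses: Convergence rates and finite-sample guarantees. arXiv:2301.06619, 2023.
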